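# Exact Constrained Sampling from Finite-Variance Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of sampling *exactly* from a log-concave distribution $\pi$ on a bounded convex set when its potential is seen only through unbiased gradient estimates of variance at most $\sigma^2$. We construct a two-loop algorithm that halts almost surely and returns $k$ independent draws with law exactly $\pi$. It needs only the hypotheses of stochastic mirror descent, in an arbitrary norm, and the noise may be unbounded. Its number $N$ of oracle calls satisfies
$$\mathbb E[\min(N,T)]\le C\sigma\,\mathsf W_k(\pi)\sqrt T+O(T^{1/4}).$$
Here $C$ is universal, the remainder has no explicit dependence on dimension, and $\mathsf W_k(\pi)$ is $k$ times the expected Wasserstein-1 distance between $\pi$ and the empirical measure of $k$ draws. The leading term is optimal up to a universal constant, instance by instance, for convex potentials when $k=1$ and for strongly convex potentials for all $k$. Thus $T^{-1/2}$ is the optimal tail of the running time of an exact sampler, and its coefficient is an optimal matching cost. In each fixed dimension $d\ge4$, the optimal median cost of $k$ exact draws is of order $k^{2-2/d}$.

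## 1 Introduction

Our target is a distribution
$$\pi(dx)\propto e^{-f(x)}\,\pi_0(dx),\qquad x\in\mathcal X\subset\mathbb R^d,$$
where $\mathcal X$ is bounded and convex and $\pi_0$ is a known log-concave law, such as the uniform law or a prior. The convex potential $f$ is unknown. All information about it comes from an oracle $G(x,\zeta)$ whose mean is a subgradient of $f$ at $x$. Such oracles come from subsampling, latent variables and intractable normalizing constants. In the last two cases the noise is often unbounded.

Mirror Langevin algorithms handle the constraint through a mirror map (Zhang et al., 2020; Ahn and Chewi, 2021; Li et al., 2022). Their discretization bias can be removed by a Metropolis filter when $f$ can be evaluated (Srinivasan et al., 2024). Tong, Chakraborty and Pasupathy (2026) point out that a stochastic first-order oracle does not supply the acceptance ratio. They instead decrease the step size over warm-started epochs and obtain a dual Wasserstein error $O(T^{-1/2})$ after $T$ calls. We ask whether the bias can be removed altogether under a variance bound, and at what cost.

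Exact methods for noisy information usually assume more. Pseudo-marginal methods need a nonnegative unbiased estimate of the density (Andrieu and Roberts, 2009). Poisson estimators and subsampled piecewise deterministic samplers use almost sure bounds (Beskos et al., 2006; Bierkens et al., 2019). Jacob and Thiery (2015) show that, with no restriction on the noise, unbiased estimates of $f$ cannot be turned into nonnegative unbiased estimates of $e^{-f}$.

The closest results concern approximate sampling. Chen et al. (2026a) show that total variation error $\epsilon$ costs $\operatorname{polylog}(1/\epsilon)$ stochastic gradients under light-tailed noise, and $\widetilde\Theta(1/\epsilon)$ under a variance bound. For smooth $\mu$-strongly convex potentials in fixed dimension, Ou and Wang (2026) obtain $\Theta(\log(1+\kappa)+\sigma^2/(\mu\epsilon))$, where $\kappa$ is the condition number. They also give an exact sampler when $\sigma=0$. These lower bounds already preclude a uniformly finite expected cost for exact sampling when $\sigma>0$. They do not decide whether an exact sampler exists or what its running time can be.

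Dimension-free query bounds for Lipschitz potentials are known for approximate sampling from value queries (Gopi et al., 2022, 2023), and for exact Gaussian tilting from noiseless values (arXiv:2612.35381). Chen et al. (2026b) give a high-accuracy mirror Langevin method with exact derivatives.

### 1.1 Summary of insight and contribution

1. (An exact sampler.) Theorem 4.3 gives an algorithm that returns $k$ independent draws from $\pi$, with
$$\mathbb P(N>T)\le C\,\frac{\sigma\,\mathsf W_k(\pi)}{\sqrt T}+C\Big(\frac{\mathsf B}{T}\Big)^{3/4}.$$
The quantity $\mathsf B$ is polynomial in $k$ and in the parameters of mirror descent. No smoothness, strong convexity or warm start is needed. An inner loop samples a surrogate defined by clipped estimates. An outer loop removes the clipping bias by integrating the oracle along an optimal matching between two surrogate samples.

2. (A matching lower bound.) Theorem 3.3 bounds the generating function of $N$ conditionally on the output, for every exact sampler. It shows that the coefficient $\sigma\mathsf W_k(\pi)$ is optimal on individual instances. It also shows that exact sampling is impossible if either the variance bound or the Lipschitz bound is dropped.

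3. (The cost of many draws.) Theorem 4.4 shows that the matching cost governs the bulk of the running time as well. For fixed $d\ge4$, the optimal median cost of $k$ exact draws is $\Theta(k^{2-2/d})$.

## 2 Preliminaries

Let $\mathcal X$ be a nonempty bounded open convex set, and let $\pi_0$ have a positive log-concave density on $\mathcal X$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a multiple $|\cdot|$ of the Euclidean norm with $\|\cdot\|\le|\cdot|$. We write $\nu(u)=\int u\,d\nu$ and $a\wedge b=\min(a,b)$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

Let $\hat\pi_k$ be the empirical measure of $k$ independent draws from $\pi$, and let $W_1$ be the Wasserstein-1 distance for $\|\cdot\|$. Define
$$\mathsf W_k(\pi):=k\,\mathbb E\,W_1(\hat\pi_k,\pi).$$
In particular, $\mathsf W_1(\pi)=\mathbb E\|X-X'\|$ for independent $X,X'\sim\pi$. For a fixed target, $\mathsf W_k$ has order $\sqrt k$ when $d=1$ and $k^{1-1/d}$ when $d\ge3$ (Dudley, 1969). For the uniform law on a square it has order $\sqrt{k\log k}$ (Ajtai et al., 1984).

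We measure a random number $N$ of oracle calls by its *truncated cost* $\mathbb E[N\wedge T]$, for real $T>0$. This cost is subadditive over subroutines, and $\mathbb P(N>T)\le\mathbb E[N\wedge T]/T$. Suppose independent trials, each using $N_1$ calls, are repeated until a success of probability $p$. Wald's identity then gives
$$\mathbb E[N\wedge T]\le p^{-1}\,\mathbb E[N_1\wedge T].\tag{1}$$

For a mirror map $\varphi\in C^2(\mathcal X)$ with positive definite Hessian, put
$$\Gamma(u,v)=\langle\nabla u,[\nabla^2\varphi]^{-1}\nabla v\rangle,\qquad \mathcal H=\{u\in H^1_{\rm loc}(\mathcal X):\pi_0(u^2+\Gamma(u,u))<\infty\}.$$
The form $\pi_0(\Gamma(u,v))$ on $\mathcal H$ is closed and Markovian, and it vanishes on constants. It therefore defines $\pi_0$-reversible Markov kernels $Q_t$. These are the transition kernels of the mirror Langevin diffusion for $\pi_0$, reflected if it reaches the boundary. They do not depend on $f$.

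We count oracle calls only, so drawing from $\pi_0$ or $Q_t$ is free. Exact simulation of the potential-free mirror diffusion is also a primitive in Ahn and Chewi (2021) and Chen et al. (2026b).

We use one result on Bernoulli factories (Keane and O'Brien, 1994).

**Lemma 2.1** (Linear factory; Huber, 2016). *Let $\lambda>0$ be known. From independent Bernoulli$(p)$ variables with $\lambda p\le1/2$, one can generate a Bernoulli$(\lambda p)$ variable using at most $19\lambda$ of them in expectation.*

For $\lambda>1$ this is Huber's bound $9.5\lambda/\epsilon$, valid when $\lambda p\le1-\epsilon$, with $\epsilon=1/2$. For $\lambda\le1$, return one input with probability $\lambda$ and zero otherwise.

The next two lemmas combine this factory with a known tail envelope. That combination comes from regenerative exact simulation (Asmussen et al., 1992; Flegal and Herbei, 2012). The first lemma also uses Poisson thinning, as in Beskos et al. (2006).

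**Lemma 2.2** (Exponential coin). *Suppose $\mathbb P(|V|>s)\le b(s)$ for all $s>0$, where $b$ is known and $I=\int_0^\infty b<\infty$. One can flip a coin with success probability $e^{-2I-\mathbb EV}$ using an almost surely finite number $K$ of independent copies of $V$, with*
$$\mathbb E[K\wedge T]\le38\int_0^\infty\big(1\wedge Tb(s)\big)\,ds.$$

**Lemma 2.3** (Exact draws from weighted draws). *Suppose independent copies of a pair $(\omega,w)$ can be generated with at most $c$ oracle calls each in expectation. Assume $w\ge0$, $\mathbb Ew\ge1$ and $\mathbb Ew^4\le A$ for a known $A$. Then one can draw from $\mathbb E[w;\,\omega\in\cdot\,]/\mathbb Ew$ by an almost surely terminating procedure with*
$$\mathbb E[N\wedge T]\le16A^{1/4}c^{3/4}T^{1/4}.$$

## 3 Exact Sampling: Lower Bounds

Our conditions are those of stochastic mirror descent (Nemirovski et al., 2009).

**Assumption 3.1** (Mirror geometry). For all $x\in\mathcal X$ and $u\in\mathbb R^d$, we have $\langle u,\nabla^2\varphi(x)u\rangle\ge\|u\|^2$. Moreover, $\sup\varphi-\inf\varphi\le R^2$.

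**Assumption 3.2** (Potential and oracle). The function $f$ is convex on $\mathcal X$. The oracle $G$ is jointly measurable, and each call uses an independent copy of $\zeta$. For all $x$ and $u$,
$$g(x):=\mathbb E\,G(x,\zeta)\in\partial f(x),\qquad\|g(x)\|_*\le L,\qquad\mathbb E\langle G(x,\zeta)-g(x),u\rangle^2\le\sigma^2\|u\|^2.$$

Strong convexity at midpoints shows that $\mathcal X$ has diameter at most $\sqrt8R\le3R$. On the simplex with the $\ell_1$ norm, negative entropy gives $R^2=\log(d+1)$. The variance condition is directional, so it is weaker than $\mathbb E\|G-g\|_*^2\le\sigma^2$.

For $L,\sigma>0$, let $\mathcal I(L,\sigma)$ be the class of instances $(f,G)$ satisfying Assumption 3.2. An *exact $k$-sampler* is a randomized adaptive algorithm that, on every instance in $\mathcal I(L,\sigma)$, halts almost surely and returns $\mathbf X=(X_1,\dots,X_k)$ with law $\pi^{\otimes k}$. It may know $\mathcal X,\pi_0,\varphi,L$ and $\sigma$.

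**Theorem 3.3** (Lower bound on each instance). *Run any exact $k$-sampler for $\mathcal I(L,\sigma)$ on any instance in $\mathcal I(L/2,\sigma/2)$. Let $\bar x$ be the mean of $\pi$ and let $\hat\pi_k$ be the empirical measure of $\mathbf X$. For $0<\delta\le L/2$, almost surely,*
$$\mathbb E\big[(1+4\delta^2/\sigma^2)^{-N}\mid\mathbf X\big]\le\exp\Big(-\delta\Big\|\sum_{i=1}^k(X_i-\bar x)\Big\|\Big).\tag{2}$$
*If $f-\frac\mu2|\cdot|^2$ is convex for some $\mu>0$, then also*
$$\mathbb E\big[(1+4\delta^2/\sigma^2)^{-N}\mid\mathbf X\big]\le\exp\Big(-\delta k\,W_1(\hat\pi_k,\pi)+\frac{k\delta^2}{2\mu}\Big).\tag{3}$$
*Consequently, if $k=1$ or $f$ is strongly convex,*
$$\liminf_{T\to\infty}\frac{\mathbb E[N\wedge T]}{\sqrt T}\ge\frac{\sigma\mathsf W_k(\pi)}4,\qquad\limsup_{T\to\infty}\sqrt T\,\mathbb P(N>T)\ge\frac{\sigma\mathsf W_k(\pi)}8.\tag{4}$$

The proof hides a tilt of the potential in rare oracle replies, as do Jacob and Thiery (2015), Chen et al. (2026a) and Ou and Wang (2026). Here exactness turns that coupling into a pointwise inequality between densities. The tilt can then be optimized separately for each output, and Kantorovich duality produces $W_1$. The theorem applies even when the oracle happens to be noiseless, since the sampler cannot exclude a rare reply that it has not yet seen.

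**Remark 1** (Both bounds must be known). For $k=1$ and $\delta=L/2$, inequality (2) gives
$$\mathbb P(N\le n\mid X_1)\le(1+L^2/\sigma^2)^n\,e^{-L\|X_1-\bar x\|/2}.$$
The cost must therefore grow at least like $L/\log L$, even in one dimension. Letting $L\to\infty$ shows that no sampler is exact on $\bigcup_L\mathcal I(L,\sigma)$. Letting $\sigma\to\infty$ in (2) sends its left side to one, so none is exact on $\bigcup_\sigma\mathcal I(L,\sigma)$ either.

## 4 Two-Loop Exact Sampling

Fix $x_0\in\mathcal X$, normalize $f(x_0)=0$, and set
$$M=1+3LR,\qquad m=\lceil36k^2(L^2+\sigma^2)R^2\rceil,\qquad h=\frac{R^2}{50M^3},\qquad n=\lceil10^8M^4\rceil.$$
With $U$ uniform on $[0,1]$, one oracle call gives
$$H(x,y)=\langle G(y+U(x-y),\zeta),\,x-y\rangle.$$
Its mean is $f(x)-f(y)$ and its second moment is at most $(L^2+\sigma^2)\|x-y\|^2$.

Let $F(x)$ be the average of $m$ independent copies of $H(x,x_0)$, projected onto $[-M,M]$. Every use of $F$ below is a fresh draw. Define the *surrogate* $\tilde f(x)=\mathbb EF(x)$. Since $|f|\le M$, the projection does not increase the error. Hence
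$$|F|\le M,\qquad\operatorname{Var}F(x)\le\frac1{4k^2},\qquad|f-\tilde f|\le\frac1{2k}.\tag{5}$$
The surrogate need not be convex or continuous. For $\beta\in[0,1]$, put $\tilde\pi_\beta\propto e^{-\beta\tilde f}\pi_0$, and write $\tilde\pi=\tilde\pi_1$.

The inner loop uses the following kernel $P_\beta$. From $x$, propose $y\sim Q_h(x,\cdot)$. Draw $J\sim\operatorname{Poisson}(4M)$ and independent copies $V_0,\dots,V_J$ of $\beta(F(y)-F(x))$. Move to $y$ with probability
$$\frac12\,e^{-(V_0)_+}\prod_{j=1}^J\Big(1-\frac{(V_j-V_0)_+}{4M}\Big),\tag{6}$$
and otherwise stay at $x$.

**Lemma 4.1** (Mixing of the inner chain). *The kernel $P_\beta$ is $\tilde\pi_\beta$-reversible and has spectrum in $[0,1]$. With $\gamma=1/(30000M^3)$, every bounded $u\ge0$ satisfies*
$$\gamma\operatorname{Var}_{\tilde\pi_\beta}(u)\le\tilde\pi_\beta\big(u\,(u-P_\beta u)\big)+e^{-50M}\|u\|_\infty^2.\tag{7}$$

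This is a weak Poincaré inequality of the kind studied by Andrieu et al. (2022). Its last term accounts for rare states from which nearly all proposals are rejected. Allowing such states lets $h$ be independent of dimension.

We now use annealed importance sampling (Neal, 2001). Draw $Z_0\sim\pi_0$ and $Z_i\sim P_{i/n}(Z_{i-1},\cdot)$ for $1\le i\le n$. Then draw $J\sim\operatorname{Poisson}(n)$ and independent uniform indices $i_1,\dots,i_J\in\{0,\dots,n-1\}$, and put
$$\hat w=\prod_{j=1}^J\big(1-F(Z_{i_j})/n\big).$$
Let $\hat w'$ be the weight of a second, independent run. Dividing by it cancels the unknown normalizing constant.

**Lemma 4.2** (Annealing weights). *The weight $w=\hat w/\hat w'$ satisfies*
$$\mathbb Ew\ge1,\qquad\mathbb Ew^4\le67,\qquad\mathbb E[w;\,Z_n\in\cdot\,]/\mathbb Ew=\tilde\pi.$$
*Generating $(Z_n,w)$ takes at most $CM^5m$ oracle calls in expectation.*

Lemmas 2.3 and 4.2 give exact draws from $\tilde\pi$. The outer loop corrects them to $\pi$. Take $2k$ such draws $X_1,\dots,X_k,X_1',\dots,X_k'$, and choose a permutation $\tau$ minimizing
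$$\ell=\sum_{i=1}^k\ell_i,\qquad\ell_i=\|X_i-X'_{\tau(i)}\|.$$
Define $H^*$ by picking $i$ with probability $\ell_i/\ell$ and returning $(\ell/\ell_i)H(X_i,X'_{\tau(i)})$. From independent copies of $H^*$, form
$$V=\frac1{km}\sum_{j=1}^{km}H_j^*-\sum_{i=1}^k\big(F(X_i)-F(X_i')\big).\tag{8}$$
Given the $2k$ points, its mean is
$$\Theta=\sum_{i=1}^k\big[(f-\tilde f)(X_i)-(f-\tilde f)(X_i')\big]\in[-1,1].$$

> **Algorithm 1: Two-loop exact sampler**
>
> 1. (Inner loop.) Draw $X_1,\dots,X_k,X_1',\dots,X_k'$ independently from $\tilde\pi$, using Lemmas 2.3 and 4.2.
> 2. Compute an optimal matching $\tau$.
> 3. Apply Lemma 2.2 to copies of (8) to flip a coin with success probability $e^{-6-\Theta}$. The envelope is given in (S.5).
> 4. (Outer loop.) On success, return $X_1,\dots,X_k$. Otherwise go to step 1.

**Theorem 4.3** (Exact sampling at the optimal rate). *Under Assumption 3.1, Algorithm 1 is an exact $k$-sampler for $\mathcal I(L,\sigma)$. On every instance and for every $T>0$,*
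$$\mathbb E[N\wedge T]\le C\Big(\sigma\,\mathsf W_k(\pi)\sqrt T+\mathsf B^{3/4}T^{1/4}\Big),\qquad\mathsf B=k^4M^5(M^2+\sigma^2R^2).\tag{9}$$

We make three comments. First, the leading term of (9) matches (4) up to a universal factor. It involves neither $L$ nor the mirror map, and the algorithm does not need to know $\mathsf W_k(\pi)$.

Second, stopping after $T$ calls and returning an arbitrary point gives total variation error at most $\mathbb P(N>T)=O(T^{-1/2})$. This is the exponent of Tong et al. (2026), although the metrics differ and neither set of hypotheses contains the other. By (4), it is the best exponent for the probability that an exact sampler is still running. A sampler that accepts a fixed error $\epsilon$ can do better. Step 1 of Section S.1.7, with clipping level $1/\epsilon$, has error $O(\epsilon)$ and expected cost $O(1/\epsilon)$.

Third, (9) is a bound on oracle calls. Its constants are large, and we claim no bound on the arithmetic cost of simulating $Q_h$. Remark 1 shows that a polynomial dependence on $L$ is needed in $\mathsf B$, but we do not claim that our exponents are optimal.

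Because of the factor $k^4$ in $\mathsf B$, the bound (9) is sharp only in the tail when $k$ is large. In fixed dimension $d\ge4$, a variant of the algorithm is sharp at the median too.

**Theorem 4.4** (The cost of many exact draws). *Fix $\mathcal X,\|\cdot\|,\pi_0,L,\sigma$, and suppose $d\ge4$.*

1. *There is $C_0<\infty$ such that, for each $k$, some exact $k$-sampler satisfies*
$$\mathbb P\big(N>t\,k^{2-2/d}\big)\le C_0\,t^{-1/2}\qquad(t\ge1)$$
*on every instance in $\mathcal I(L,\sigma)$.*

2. *For each instance in $\mathcal I(L/2,\sigma/2)$ with $f$ strongly convex, there is $c_0>0$ with the following property. For all sufficiently large $k$, every exact $k$-sampler has $\mathbb P(N>c_0k^{2-2/d})>1/2$ on that instance. This part also holds for $d=3$.*

## 5 Supplementary material

The supplement following the references contains the proofs.

---

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

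### S.1.1 Proof of Lemma 2.2

Write $p_\pm(s)=\mathbb P(\pm V>s)$. Draw a Poisson process on $(0,\infty)$ with intensity $4b(s)\,ds$. It has finitely many points. At each point $s$, choose one of two actions with equal probability:

- flip a coin of probability $p_+(s)/(2b(s))$ and mark the point on success;
- flip a coin of probability $p_-(s)/(2b(s))$ and mark the point on failure.

Lemma 2.1 supplies either coin using at most $9.5/b(s)$ copies of $V$ in expectation.

A point at $s$ is marked with probability $\frac12+\frac{p_+(s)-p_-(s)}{4b(s)}$. The number of marks is therefore Poisson with mean $2I+\int(p_+-p_-)=2I+\mathbb EV$. Declare success if there are no marks. By subadditivity and Campbell's formula,
$$\mathbb E[K\wedge T]\le\int_0^\infty4b(s)\Big(T\wedge\frac{9.5}{b(s)}\Big)ds\le38\int_0^\infty(1\wedge Tb(s))\,ds.\qquad\square$$

### S.1.2 Proof of Lemma 2.3

Put $b(s)=1\wedge As^{-4}$, $I=\int_0^\infty b$ and $p(s)=\mathbb P(w>s)\le b(s)$. A trial draws $s$ with density $b/I$ and flips a coin of probability $p(s)/(2b(s))$ by Lemma 2.1. On success, it generates fresh pairs until $w>s$ and returns the corresponding $\omega$.

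The probability that a trial returns a point of a set $B$ is
$$\frac1{2I}\int_0^\infty\mathbb P(w>s,\ \omega\in B)\,ds=\frac{\mathbb E[w;\,\omega\in B]}{2I}.$$
Repeating trials until success thus gives the required law. Each trial succeeds with probability at least $1/(2I)$.

Given $s$, a trial uses at most $9.5/b(s)+1/(2b(s))=10/b(s)$ pairs in expectation. By Wald's identity it uses at most $10c/b(s)$ calls in expectation. Now (1) gives
$$\mathbb E[N\wedge T]\le2\int_0^\infty\big(ATs^{-4}\wedge10c\big)\,ds=\tfrac83(10c)^{3/4}(AT)^{1/4}\le16A^{1/4}c^{3/4}T^{1/4}.\qquad\square$$

### S.1.3 Proof of Theorem 3.3

Call a bounded function $u$ on $\mathcal X$ *admissible* if $f+\delta u$ is convex and has a subgradient selection $g+\delta v$, where $v$ is measurable and $\|v\|_*\le1$.

Fix such a $u$ and put $a=(1+4\delta^2/\sigma^2)^{-1}$. Consider the oracle
$$G'(x,\zeta,\xi)=G(x,\zeta)+\frac{\delta\,\xi}{1-a}\,v(x),\qquad\xi\sim\operatorname{Bernoulli}(1-a),$$
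with $\xi$ independent of $\zeta$. Its mean is $g+\delta v$, whose dual norm is at most $L$. Its variance in a unit direction is at most $\sigma^2/4+\delta^2a/(1-a)=\sigma^2/2$. Hence $(f+\delta u,G')\in\mathcal I(L,\sigma)$. Let $\pi_u$ be its target.

Run the sampler on both instances with the same internal randomness and the same variables $\zeta_j$. Let $N$ and $\mathbf X$ refer to the original run, which is independent of the $\xi_j$. The two runs coincide when $\xi_1=\dots=\xi_N=0$. Exactness of the second run gives
$$\mathbb E[a^N;\,\mathbf X\in B]\le\pi_u^{\otimes k}(B)$$
for every Borel set $B$. By Jensen's inequality, $d\pi_u/d\pi\le e^{-\delta(u-\pi(u))}$. Since $\mathbf X\sim\pi^{\otimes k}$, we obtain
$$\mathbb E[a^N\mid\mathbf X]\le\exp\Big(-\delta\sum_{i=1}^k\big(u(X_i)-\pi(u)\big)\Big)\quad\text{a.s.}\tag{S.1}$$
This holds simultaneously over any countable family of admissible functions. Linear functions with slopes in a countable dense subset of the dual unit ball give (2).

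For (3), let $u:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|$. Put $t=\delta/\mu$ and
$$u_t(x)=\sup_z\{u(x+z)-|z|^2/(2t)\}.$$
Then $u_t$ is 1-Lipschitz and $0\le u_t-u\le t/2$. Moreover, $u_t+|\cdot|^2/(2t)$ is a supremum of affine functions, so it is convex. Write a measurable subgradient of it as $v+\nabla|\cdot|^2/(2t)$. The Lipschitz property forces $\|v\|_*\le1$. The decomposition
$$f+\delta u_t=\big(f-\tfrac\mu2|\cdot|^2\big)+\delta\big(u_t+|\cdot|^2/(2t)\big)$$
shows that $u_t$ is admissible.

Applying (S.1) to $u_t$ bounds its left side by
$$\exp\big(-\delta k(\hat\pi_k(u)-\pi(u))+k\delta t/2\big).$$
Optimize over a countable family of 1-Lipschitz functions that is dense in the uniform norm on $\mathcal X$. Kantorovich–Rubinstein duality gives (3).

Finally, take $\delta=\sigma/(2\sqrt T)$ with $T$ large. Then $a^N=(1+1/T)^{-N}\ge1-(N\wedge T)/T$. The right sides of (2) and (3) have the form $e^{-\delta Y+O(\delta^2)}$ with $Y$ bounded. Therefore
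$$\mathbb E[N\wedge T]\ge T\,\mathbb E\big[1-e^{-\delta Y+O(\delta^2)}\big]=\tfrac12\sigma\sqrt T\,\mathbb EY+O(1).$$
In (3), $\mathbb EY=\mathsf W_k(\pi)$. In (2) with $k=1$, the triangle inequality gives $\mathbb EY\ge\mathsf W_1(\pi)/2$. This proves the first part of (4). The second follows from $\mathbb E[N\wedge T]=\int_0^T\mathbb P(N>t)\,dt$. $\square$

### S.1.4 Proof of Lemma 4.1

*Step 1: the acceptance rule.* Let $\Delta=\beta(\tilde f(y)-\tilde f(x))$. Since $|V_j|\le2M$, the quantity (6) lies in $[0,1/2]$. Its expectation is
$$\alpha(x,y)=\tfrac12\,\mathbb E\exp\big(-(V_0)_+-\mathbb E[(V_1-V_0)_+\mid V_0]\big).$$
Interchanging $x$ and $y$ changes the sign of every $V_j$. Using $t_+-(-t)_+=t$ and $V_0+\mathbb E[V_1-V_0\mid V_0]=\Delta$, we obtain
$$\alpha(x,y)=e^{-\Delta}\alpha(y,x).$$
Thus $P_\beta$ is reversible. It holds with probability at least $1/2$, so its spectrum lies in $[0,1]$.

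By (5), $\operatorname{Var}V_0\le1/2$. Hence $\mathbb E(V_0)_+\le\Delta_++1/2$ and $\mathbb E(V_1-V_0)_+\le1/2$. Jensen's inequality gives $\alpha(x,y)\ge e^{-\Delta_+}/(2e)$.

Let $\pi_\beta\propto e^{-\beta f}\pi_0$, and let $p$ and $\tilde p$ be the densities of $\pi_\beta$ and $\tilde\pi_\beta$ with respect to $\pi_0$. By (5), $e^{-1}\le\tilde p/p\le e$. It follows that
$$\tilde p(x)\alpha(x,y)\ge\frac{p(x)\wedge p(y)}{2e^2}.$$
With the symmetric measure $\Lambda(dx,dy)=\pi_0(dx)Q_h(x,dy)$, this yields
$$\mathcal M(u):=\frac12\int(u(x)-u(y))^2\,\big(p(x)\wedge p(y)\big)\,d\Lambda\le2e^2\,\tilde\pi_\beta\big(u\,(u-P_\beta u)\big).\tag{S.2}$$

*Step 2: an ideal diffusion.* Let $S_t$ be the Markov semigroup of the form $\pi_\beta(\Gamma(u,v))$ on $\mathcal H$. It is used only in the analysis. As in Chewi et al. (2020), we bound its gap by the Brascamp–Lieb inequality. For $\nu\propto e^{-\Psi}$ on a convex domain with $\nabla^2\Psi\succ0$, that inequality states
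$$\operatorname{Var}_\nu(u)\le\nu\big(\langle\nabla u,[\nabla^2\Psi]^{-1}\nabla u\rangle\big).$$

The potential of $\nu\propto e^{-\varphi/R^2}\pi_\beta$ is $\varphi/R^2$ plus a convex function. Therefore $\operatorname{Var}_\nu(u)\le R^2\nu(\Gamma(u,u))$ on $\mathcal H$. For nonsmooth data, mollify the convex function and $u$ on relatively compact convex subdomains, and then exhaust $\mathcal X$.

The ratio of the supremum to the infimum of $d\nu/d\pi_\beta$ is at most $e$. So $\pi_\beta$ satisfies the same inequality with constant $eR^2$. Define the symmetric measure $\Sigma(dx,dy)=\pi_\beta(dx)S_h(x,dy)$. The spectral theorem and $h\le R^2$ give, for every bounded $u$,
$$\frac12\int(u(x)-u(y))^2\,d\Sigma\ge\big(1-e^{-h/(eR^2)}\big)\operatorname{Var}_{\pi_\beta}(u)\ge\frac h{2eR^2}\operatorname{Var}_{\pi_\beta}(u).\tag{S.3}$$

*Step 3: comparison with the proposal.* Put $\Sigma_0(dx,dy)=p(x)\Lambda(dx,dy)$. We claim that $\Sigma\ll\Sigma_0$ and, for $q>1$,
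$$\int\Big(\frac{d\Sigma}{d\Sigma_0}\Big)^qd\Sigma_0\le\exp\big(q(q-1)L^2h/4\big).\tag{S.4}$$
This is the usual Girsanov estimate. We prove it from the forms, so that no boundary regularity is needed.

Fix a Borel set $A$ and $\varepsilon>0$. Let
$$\rho_t=p\,S_t(\mathbf 1_A+\varepsilon),\qquad\bar\rho_t=Q_t\big(p(\mathbf 1_A+\varepsilon)\big),\qquad z_t=\rho_t/\bar\rho_t.$$
Both $\rho_t$ and $\bar\rho_t$ are bounded above and away from zero. They are continuous in $L^2$ at $t=0$. For $t>0$ they belong to $\mathcal H$ and are continuously differentiable in $L^2$. For $\chi\in\mathcal H$,
$$\pi_0(\chi\,\partial_t\rho)=-\pi_0\big(\Gamma(\chi,\rho)+\beta\rho\,\Gamma(\chi,f)\big),\qquad\pi_0(\chi\,\partial_t\bar\rho)=-\pi_0\big(\Gamma(\chi,\bar\rho)\big).$$

Assumptions 3.1 and 3.2 give $\Gamma(f,f)\le L^2$. Set $\Phi(t)=\pi_0(z_t^q\bar\rho_t)$. Testing the two equations with $qz^{q-1}$ and $(1-q)z^q$, and completing the square, gives
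$$\Phi'=-q(q-1)\,\pi_0\Big(\bar\rho\,z^{q-2}\big[\Gamma(z,z)+\beta z\,\Gamma(z,f)\big]\Big)\le\tfrac14q(q-1)L^2\,\Phi.$$
Also $\Phi(0)=\pi_\beta(A)+\varepsilon$.

Integrate this inequality, apply Jensen's inequality on each cell $B$ of a finite partition, and let $\varepsilon\downarrow0$. Summing over the cells $A$ of the same partition gives
$$\sum_{A,B}\Sigma(A\times B)^q\,\Sigma_0(A\times B)^{1-q}\le\exp\big(q(q-1)L^2h/4\big).$$
Here a term is zero if both masses vanish, and infinite if only the second does. Along refining partitions that generate the Borel sets, the ratios of masses form a martingale bounded in $L^q(\Sigma_0)$. Its limit is $d\Sigma/d\Sigma_0$, which proves (S.4).

*Step 4: conclusion.* Take $q=100M$. Since $L^2h\le1/(50M)$, the right side of (S.4) is at most $e^{(q-1)/2}$. Let $s=d\Sigma/d\Lambda$, which is symmetric. From $(z-e)_+\le e^{1-q}z^q$ we get
$$\int\big(s(x,y)-e\,p(x)\big)_+\,d\Lambda\le e^{1/2-50M}.$$
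The same bound holds with $p(y)$ in place of $p(x)$. Moreover,
$$s\le e\,\big(p(x)\wedge p(y)\big)+(s-e\,p(x))_++(s-e\,p(y))_+.$$
For $u\ge0$, the left side of (S.3) is therefore at most $e\mathcal M(u)+e^{1/2-50M}\|u\|_\infty^2$.

Now use (S.2) and $\operatorname{Var}_{\tilde\pi_\beta}\le e\operatorname{Var}_{\pi_\beta}$, and divide by $2e^3$. This gives (7), because $h/(4e^5R^2)=1/(200e^5M^3)\ge\gamma$. $\square$

### S.1.5 Proof of Lemma 4.2

Write $\nu_i=\tilde\pi_{i/n}$ and $S=n^{-1}\sum_{i<n}\tilde f(Z_i)$. The Poisson generating function gives $\mathbb E[\hat w\mid Z_0,\dots,Z_n]=e^{-S}$. Multiplication by $e^{-\tilde f/n}$ turns $\nu_i$ into a multiple of $\nu_{i+1}$, and $P_{(i+1)/n}$ preserves $\nu_{i+1}$. By induction, $\mathbb E[\hat w;\,Z_n\in\cdot\,]$ is proportional to $\tilde\pi$.

The same then holds for $w$, since $\hat w'$ is independent of the first run. Jensen's inequality gives $\mathbb Ew=\mathbb E\hat w\cdot\mathbb E[1/\hat w']\ge1$. Each run uses $(8M+3)n$ draws of $F$ in expectation, which gives the cost bound.

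It remains to bound the fourth moment. Fix $\theta\in\{-4,4\}$. For $|y|\le1/8$ we have $(1-y)^\theta\le1-\theta y+30y^2$. Hence
$$\mathbb E[\hat w^\theta\mid Z_0,\dots,Z_n]\le e^{-\theta S+30M^2/n}\le e^{1-\theta S}.$$
Put $\psi_i=(\tilde f-\nu_i(\tilde f))/n$ and $\bar S=\sum_{i<n}\psi_i(Z_i)$. We will prove that $\mathbb Ee^{-\theta\bar S}\le3$. Since $S-\bar S$ is deterministic, this gives
$$\mathbb Ew^4=\mathbb E\hat w^4\,\mathbb E\hat w^{-4}\le9e^2\le67.$$

*The sum of the variances.* Let $s_i^2=\nu_i(\psi_i^2)$, and note that $|\psi_i|\le2M/n$. We have
$$\int_0^1\operatorname{Var}_{\tilde\pi_\beta}(\tilde f)\,d\beta=\pi_0(\tilde f)-\tilde\pi(\tilde f)\le2M.$$
For $\beta\in[i/n,(i+1)/n]$, the density $d\nu_i/d\tilde\pi_\beta$ is at most $e^{2M/n}\le2$. Therefore
$$\sum_{i<n}s_i^2\le4M/n.$$
Also $c_i:=\nu_i(e^{-\psi_i})\le e^{s_i^2}$, and $\nu_{i+1}=c_i^{-1}e^{-\psi_i}\nu_i$.

*The weighted densities.* Let $u_i$ be the density with respect to $\nu_i$ of the measure
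$$\mathbb E\Big[\exp\Big(-\theta\sum_{j<i}\psi_j(Z_j)\Big);\,Z_i\in\cdot\,\Big].$$
Set $v_0=u_0=1$. By reversibility,
$$v_{i+1}:=c_i\,e^{(1-\theta)\psi_i}u_i,\qquad u_{i+1}=P_{(i+1)/n}v_{i+1}.$$
In particular, $0\le u_i\le e^{11M}$. With $a_i=\nu_i(v_i^2)$,
$$a_{i+1}=c_i\,\nu_i\big(u_i^2e^{(1-2\theta)\psi_i}\big).$$

Since $\lambda^2(1-\lambda)\le1-\lambda^2$ on $[0,1]$, the spectral theorem gives
$$\nu_i\big(u_i(u_i-P_{i/n}u_i)\big)\le a_i-\nu_i(u_i^2).$$
Lemma 4.1 then yields
$$\nu_i(u_i^2)+\gamma\operatorname{Var}_{\nu_i}(u_i)\le a_i+e^{-28M}.$$

*One step of the recursion.* Let $\chi=e^{(1-2\theta)\psi_i}-1$. Since $|1-2\theta|\le9$ and $n\gamma\ge3000M$,
$$|\chi|\le36M/n\le\gamma/2,\qquad\nu_i(\chi)\le81s_i^2,\qquad\nu_i(\chi^2)\le324s_i^2.$$
Write $u_i=\bar u+u^\circ$ with $\bar u=\nu_i(u_i)=\nu_i(v_i)$, so that $\bar u^2\le a_i$. The Cauchy–Schwarz and Young inequalities give
$$\begin{aligned}\nu_i(u_i^2\chi)&=\bar u^2\nu_i(\chi)+2\bar u\,\nu_i(u^\circ\chi)+\nu_i\big((u^\circ)^2\chi\big)\\&\le\Big(81+\frac{648}\gamma\Big)s_i^2\,a_i+\gamma\operatorname{Var}_{\nu_i}(u_i).\end{aligned}$$
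Combining these estimates,
$$a_{i+1}\le e^{730s_i^2/\gamma}\big(a_i+e^{-28M}\big).$$

Now $730\sum_is_i^2/\gamma\le2920M/(n\gamma)\le1$ and $ne^{-28M}\le1$. Hence $a_n\le2e$, and
$$\mathbb Ee^{-\theta\bar S}=\nu_n(u_n)\le\sqrt{a_n}<3.\qquad\square$$

### S.1.6 Proof of Theorem 4.3

*The coin.* Condition on the $2k$ points of one outer iteration. Almost surely $0<\ell\le3kR$. We have
$$\mathbb EH^*=\sum_i\big(f(X_i)-f(X_i')\big),\qquad\mathbb E(H^*)^2\le(L^2+\sigma^2)\ell^2\le m/4.$$
By (5), $\mathbb EV=\Theta\in[-1,1]$ and $\operatorname{Var}V\le\frac1{4k}+\frac1{2k}$. In particular, $\mathbb EV^2\le2$.

Splitting $G=g+(G-g)$ writes $H^*$ as a term bounded by $L\ell\le kM$ plus a centered term of variance at most $\sigma^2\ell^2$. Consequently,
$$|V|\le3kM+|\bar\xi|,\qquad\text{where }\ \mathbb E\bar\xi^2\le\frac{\sigma^2\ell^2}{km}.$$
By Chebyshev's inequality, a valid envelope is
$$b(s)=\begin{cases}1\wedge2s^{-2},&s\le6kM,\\[1mm]\dfrac{4\sigma^2\ell^2}{km\,s^2},&s>6kM.\end{cases}\tag{S.5}$$
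It is known to the algorithm. It is bounded by $1\wedge2s^{-2}$, so $I=\int b\le3$. Flip the coin of Lemma 2.2 and an independent coin of known probability $e^{2I-6}$. Both succeed with probability $e^{-6-\Theta}\ge e^{-7}$.

*Exactness.* The law of the accepted $2k$ points is proportional to $e^{-\Theta}\tilde\pi^{\otimes2k}$, that is, to
$$\prod_{i=1}^ke^{-f(x_i)}\pi_0(dx_i)\ \prod_{i=1}^ke^{f(x_i')-2\tilde f(x_i')}\pi_0(dx_i').$$
Its first $k$ coordinates have law $\pi^{\otimes k}$. Every subroutine halts almost surely, and the number of outer iterations is geometric.

*Cost.* A copy of $V$ takes $3km$ calls. By Lemma 2.2, the truncated cost of the coin is at most
$$114km\int_0^\infty\Big(1\wedge\frac{Tb(s)}{3km}\Big)ds\le C\big(k^2mM+\sigma\ell\sqrt T\big).$$
Here we split the integral at $6kM$ and used $\int_0^\infty(1\wedge a^2s^{-2})\,ds=2a$.

The length $\ell$ is $k$ times the $W_1$ distance between the two empirical measures. By (5), $d\tilde\pi/d\pi\le e^{1/k}$, so $\tilde\pi^{\otimes2k}\le e^2\pi^{\otimes2k}$. The triangle inequality gives $\mathbb E\ell\le2e^2\mathsf W_k(\pi)$.

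By Lemmas 2.3 and 4.2, step 1 has truncated cost at most $Ck(M^5m)^{3/4}T^{1/4}$. Applying (1),
$$\mathbb E[N\wedge T]\le C\Big(\sigma\mathsf W_k(\pi)\sqrt T+k(M^5m)^{3/4}T^{1/4}+k^2mM\Big).$$
Since $m\le Ck^2(M^2+\sigma^2R^2)$, the last two terms are at most $C(\mathsf B^{3/4}T^{1/4}+\mathsf B)$. This proves (9) for $T\ge\mathsf B$. For $T<\mathsf B$, use $\mathbb E[N\wedge T]\le T\le\mathsf B^{3/4}T^{1/4}$. $\square$

### S.1.7 Proof of Theorem 4.4

In the proof of part 1, constants may depend on $\mathcal X,\|\cdot\|,L,\sigma$, but not on $k$ or the instance. Put $v=L^2+\sigma^2$. We replace the optimal matching by a flow on a dyadic tree, in the manner of Dudley (1969), and define the surrogate along the same tree.

Enclose $\mathcal X$ in a cube, and subdivide it dyadically down to generation $j_*=\lceil d^{-1}\log_2k\rceil$. In each dyadic cube that meets $\mathcal X$, choose a point of $\mathcal X$. The point of the root cube is $x_0$. Let $\mathcal P_x$ be the polygonal path from $x_0$, through the chosen points of the successive cubes containing $x$, to $x$. It lies in $\mathcal X$ and has length at most $C$.

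Let $\mathcal P$ be a finite collection of oriented segments, with total length $|\mathcal P|$ in the norm $\|\cdot\|$. Pick a point $z$ on it according to length. Let $\mathbf e$ be the unit tangent there, and put $H=\langle G(z,\zeta),\mathbf e\rangle$, so that $\mathbb EH^2\le v$. With $\chi_t$ the projection onto $[-t,t]$, define
$$I_t(\mathcal P)=|\mathcal P|\,\mathbb E\chi_t(H),\qquad0<t\le\infty.$$
This quantity is additive over segments. Oppositely oriented copies of a segment cancel, because $\chi_t$ is odd. Moreover,
$$I_\infty(\mathcal P_x)=f(x),\qquad|I_\infty(\mathcal P)-I_t(\mathcal P)|\le v|\mathcal P|/t.\tag{S.6}$$

*Step 1: the surrogate.* Redefine $\tilde f(x)=I_{\sqrt k}(\mathcal P_x)$ and $\tilde\pi\propto e^{-\tilde f}\pi_0$. By (S.6), $|f-\tilde f|\le C/\sqrt k$. The variable $|\mathcal P_x|\chi_{\sqrt k}(H)$ has mean $\tilde f(x)$. For all $x$ it has the common envelope
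$$b(s)=(1\wedge Cs^{-2})\,\mathbf 1\{s\le C\sqrt k\}.$$
Lemma 2.2 with $T\to\infty$ gives a coin of expected cost $C\sqrt k$. Its success probability is proportional to $e^{-\tilde f(x)}$ and bounded below. Rejection from $\pi_0$ therefore samples $\tilde\pi$ at expected cost $C\sqrt k$.

*Step 2: cancellation on the tree.* Draw $\omega=(X_1,\dots,X_k,X_1',\dots,X_k')\sim\tilde\pi^{\otimes2k}$. Let $\mathcal P$ be $\sum_i(\mathcal P_{X_i}-\mathcal P_{X_i'})$ after cancelling opposite tree edges, and put $\ell=\sqrt k+|\mathcal P|$.

The edge entering a cube $A$ has signed multiplicity $\#\{i:X_i\in A\}-\#\{i:X_i'\in A\}$. Its $L^2$ norm is at most $\sqrt{2k\tilde\pi(A)}$. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E\ell^2)^{1/2}\le\sqrt k+C\sum_{j=1}^{j_*}2^{-j}\sqrt{k2^{jd}}+Ck2^{-j_*}\le Ck^{1-1/d}.\tag{S.7}$$

Define
$$\Theta=I_\infty(\mathcal P)-I_{\sqrt k}(\mathcal P)=\sum_i\big[(f-\tilde f)(X_i)-(f-\tilde f)(X_i')\big].$$
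It has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{-4\Theta}\le C$. Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_j=\mathbb E[V^{(j)}\mid\omega]$ and
$$V^{(1)}=|\mathcal P|\big(\chi_\ell(H)-\chi_{\sqrt k}(H)\big),\qquad V^{(2)}=|\mathcal P|\big(H-\chi_\ell(H)\big).$$
By (S.6), $|\Theta_2|\le v$.

*Step 3: the bounded correction.* Given $\omega$, we have $|V^{(1)}|\le\ell^2$ and $\mathbb E[(V^{(1)})^2\mid\omega]\le v\ell^2$. Draw $J\sim\operatorname{Poisson}(\ell^2)$ and put
$$w=e^v\prod_{j=1}^J\big(1-V_j^{(1)}/\ell^2\big)\ge0.$$
Then $\mathbb E[w\mid\omega]=e^{v-\Theta_1}\ge e^{-\Theta}$, so $\mathbb Ew\ge1$ by Jensen's inequality. Since $(1-y)^4\le1-4y+11y^2$ for $|y|\le1$,
$$\mathbb Ew^4\le e^{15v}\,\mathbb Ee^{-4\Theta_1}\le C.$$

A pair $(\omega,w)$ has expected cost at most $C(k^{3/2}+k^{2-2/d})$. This is at most $Ck^{2-2/d}$ because $d\ge4$. Lemma 2.3 now draws $\omega$ from the law proportional to $e^{-\Theta_1}\tilde\pi^{\otimes2k}$, at truncated cost $C(k^{2-2/d})^{3/4}T^{1/4}$. Under this law, the mean of $\ell$ is $\mathbb E[w\ell]/\mathbb Ew\le Ck^{1-1/d}$, by Cauchy–Schwarz and (S.7).

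*Step 4: the unbounded correction.* Given $\omega$, Chebyshev's inequality shows that $V^{(2)}$ has the envelope
$$b(s)=\frac{v\ell^2}{(\ell^2+s)^2},\qquad\int_0^\infty b=v.$$
Lemma 2.2 gives a coin of probability $e^{-2v-\Theta_2}\ge e^{-3v}$, at truncated cost at most $C\ell\sqrt T$. Repeat the draw of Step 3 until this coin succeeds.

The accepted $\omega$ has law proportional to $e^{-\Theta}\tilde\pi^{\otimes2k}$. Its first $k$ coordinates therefore have law $\pi^{\otimes k}$. By (1),
$$\mathbb E[N\wedge T]\le C\Big(k^{1-1/d}\sqrt T+(k^{2-2/d})^{3/4}T^{1/4}\Big).$$
Taking $T=tk^{2-2/d}$ proves part 1.

*Part 2.* A log-concave density is bounded. Hence there is $c>0$ such that any $k$ balls of radius $2ck^{-1/d}$ carry at most half the mass of $\pi$. Thus $W_1(\hat\pi_k,\pi)\ge ck^{-1/d}$ for every output.

Put $\delta=2/(ck^{1-1/d})$, which is at most $L/2$ for large $k$, and put
$$T_k=\frac{\sigma^2}{4\delta^2}=\frac{c^2\sigma^2}{16}\,k^{2-2/d}.$$
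Markov's inequality and (3) give
$$\mathbb P(N\le T_k)\le(1+1/T_k)^{T_k}\exp\Big(-2+\frac{k\delta^2}{2\mu}\Big)\le\exp\Big(-1+\frac{k\delta^2}{2\mu}\Big).$$
For $d\ge3$ we have $k\delta^2\to0$. The right side is therefore below $1/2$ for all sufficiently large $k$. $\square$
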